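# Pseudomonotone variational inequalities without Lipschitz continuity: the projection count is polylogarithmic in the continuity scale

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many projections onto the feasible set are needed to find a feasible point with residual at most $\varepsilon$ in a real Hilbert space. A solution lies within a known distance $R$ of the starting point. On the ball of radius $3R$, including its infeasible part, the operator is pseudomonotone, bounded by a known $G$, and uniformly continuous with a known modulus. Let $\delta$ be a distance over which it varies by at most $\varepsilon/5$. Existing extragradient bounds are polynomial in $1/\delta$. We give an explicit method that uses $O((G/\varepsilon)^2\log^2(8R/\delta))$ projections onto the feasible set, at the price of more operator evaluations. If auxiliary problems on intersections of balls are solved exactly, a second method uses only $(G/\varepsilon)^{1+o(1)}\log^{3/2+o(1)}(8R/\delta)$ projections. This is $\varepsilon^{-1-o(1)}$ for every Hölder exponent. In infinite dimensions, no deterministic method can improve the exponent $1$, and for small $\delta$ one logarithmic factor is necessary, even if the operator is monotone and completely known.

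**Keywords** Variational inequality · Pseudomonotone mapping · Non-Lipschitz operator · Projection complexity · Lower bound

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C60

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $M:\mathcal H\to\mathcal H$. We consider the problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{VIP}$$

Its solution set is $\mathrm{VI}(C,M)$. The accuracy of $x\in C$ is measured by the residual
$$r(x)=\operatorname{dist}(0,Mx+N_C(x)),$$
where $N_C$ is the normal cone. This residual dominates the natural residual $\|x-P_C(x-Mx)\|$.

Much work on (VIP) starts from the premise that the projection $P_C$ is the expensive operation. Korpelevich's extragradient method [1] uses it twice per iteration. The subgradient extragradient method of Censor, Gibali and Reich [2] uses it once, together with a projection onto a half-space.

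For operators that are only uniformly continuous, the step size is usually found by a line search. Tan, Qin and Cho [3] prove strong convergence of such methods for pseudomonotone operators. They observe in their Remark 4.1 that these methods are slower than their Lipschitz counterparts, because the search may project repeatedly. Searching along a feasible segment [4, 5] avoids the repetition, but every iteration still needs a projection.

Moreover, the bounds on the number of iterations deteriorate with the regularity of $M$. For $\nu$-Hölder operators, Dang and Lan [6] obtain $O(\varepsilon^{-2/\nu})$ iterations for the natural residual under generalized monotonicity. This is of order $(R/\delta)^2$, where $R$ is the distance to a solution and $\delta$ is the scale on which $M$ varies by about $\varepsilon$.

Better bounds are known under convexity or monotonicity. Universal mirror prox reaches gap $\varepsilon$ in $O(\varepsilon^{-2/(1+\nu)})$ iterations [7]. For nonsmooth convex minimization, Thekumparampil et al. [8] reach objective error $\varepsilon$ with $O(1/\varepsilon)$ projections, which is the closest precedent for our question. Wu, Luo and Ouyang [9] count constraint-gradient and operator evaluations separately. Arguments based on convex objective values or on averaging monotonicity inequalities do not apply to pseudomonotone operators.

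We therefore ask whether the lack of Lipschitz continuity has to be paid for in projections. We show that it costs only a polylogarithmic factor. Suppose that $M$ is pseudomonotone, uniformly continuous and bounded by $G$ on a ball of radius $3R$, and that $R$, $G$ and the modulus of continuity are known. With $K=\lceil\log_2(8R/\delta)\rceil$, the results are as follows.

| Result | Projections onto $C$ | Setting |
|---|---|---|
| Theorem 3.1 | $O((G/\varepsilon)^2K^2)$ | evaluations of $M$ and projections onto known auxiliary sets |
| Theorem 3.2 | $K\,(G\sqrt K/\varepsilon)^{1+o(1)}$ | exact solution of auxiliary problems on intersections of balls |
| Theorem 4.1(i) | $\Omega(1/\varepsilon)$ in each Hölder class | deterministic methods, infinite dimension |
| Theorem 4.1(ii) | $\Omega((G/\varepsilon)K)$ for small $\delta$ | deterministic methods, infinite dimension |

We know of no published bound for general pseudomonotone operators that is polylogarithmic in $1/\delta$.

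The upper bounds rest on two ideas.

* We solve the problem coarsely on nested balls and show that the errors add in squares. The shrinking scales are inspired by recursive regularization [10] and ball-constrained proximal steps [11].
* A primal–dual proximal step yields two inequalities, of which pseudomonotonicity guarantees only one, and we do not know which. We make successive steps orthogonal, as in deflation in numerical linear algebra. Bessel's inequality then covers both possibilities.

Section 2 collects standard facts. Section 3 presents and analyzes the algorithms. Section 4 contains the examples that give the lower bounds, and Section 5 concludes.

## 2 Preliminaries

We write $B[x,s]$ for a closed ball and $\sigma_C(v)=\sup_{y\in C}\langle v,y\rangle$. For a positive semidefinite operator $A$, put $\langle x,y\rangle_A=\langle Ax,y\rangle$ and $\|x\|_A^2=\langle x,x\rangle_A$. Operators act componentwise on $\mathcal H\times\mathcal H$.

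The mapping $M$ is *pseudomonotone* on $X$ if
$$\langle Mx,y-x\rangle\ge0\ \Longrightarrow\ \langle My,y-x\rangle\ge0\qquad\forall x,y\in X.$$

We use the following facts of convex analysis [12]. If $Q,Q'$ are closed and convex and $Q\cap\operatorname{int}Q'\ne\emptyset$, then
$$N_{Q\cap Q'}=N_Q+N_{Q'}. \tag{2.1}$$
The conjugate of a proper, closed, strongly convex function is differentiable, and its gradient is the maximizer in its definition. In particular, for $\mu>0$,
$$\max_v\Big\{\langle x,v\rangle-\sigma_C(v)-\frac\mu2\|v\|^2\Big\}=\frac{\operatorname{dist}(x,C)^2}{2\mu},\quad\text{attained at } v=\frac{x-P_Cx}{\mu}. \tag{2.2}$$

**Lemma 2.1** ([13]) *Let $M$ be continuous and pseudomonotone on a nonempty bounded closed convex set $Q$. Then $\mathrm{VI}(Q,M)$ is nonempty, closed and convex. It equals $\{p\in Q:\langle My,p-y\rangle\le0\ \ \forall y\in Q\}$.*

**Lemma 2.2** (Grünbaum [14]) *A half-space whose boundary passes through the centroid of a convex body in $\mathbb R^m$ contains at most the fraction $1-1/e$ of its volume.*

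## 3 Main results

We impose the following conditions.

* **(C1)** The set $C$ is nonempty, closed and convex, and is accessed only through $P_C$. We know $x_0\in\mathcal H$ and $R>0$ such that $\|x^*-x_0\|\le R$ for some $x^*\in\mathrm{VI}(C,M)$.
* **(C2)** The mapping $M$ is pseudomonotone on $X=B[x_0,3R]$, and $\|Mx\|\le G$ on $X$ for a known $G$.
* **(C3)** For each $t>0$ we know $\delta(t)\in(0,R]$ such that $\|Mx-My\|\le t$ whenever $x,y\in X$ and $\|x-y\|\le\delta(t)$.

No weak continuity is assumed. For $0<\varepsilon\le G$, set
$$\delta=\delta(\varepsilon/5),\qquad K=\lceil\log_2(8R/\delta)\rceil,\qquad \eta=\frac{\varepsilon}{100\,G\sqrt K}. \tag{3.1}$$

### 3.1 The method of nested balls

Let $D\subset B[x_0,2R]$ be a closed convex set that meets $C$ and lies in a known ball of radius $s$. We call $x\in D$ a *coarse solution* for $(D,s)$ if
$$\operatorname{dist}(x,C)\le\eta s\qquad\text{and}\qquad\langle My,x-y\rangle\le\eta Gs\quad\forall y\in C\cap D. \tag{3.2}$$
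Sections 3.2 and 3.3 give two ways to compute such a point. Both are used within the following scheme.

---
**Algorithm 3.1**

**Initialization:** Put $s_k=2^{1-k}R$ and $D_0=B[x_0,s_0]$.

**Iterative Steps:** For $k=1,\dots,K$:

**Step 1.** Compute a coarse solution $x_k$ for $(D_{k-1},s_{k-1})$.

**Step 2.** Put $D_k=D_{k-1}\cap B[x_k,s_k]$.

**Output:** $\hat x=P_C(x_K-\lambda Mx_K)$, where $\lambda=5\delta/(4\varepsilon)$.

---

The sets $D_k$ need not contain a solution of (VIP). The next lemma bounds the total effect of the added constraints.

**Lemma 3.1** *Suppose that $x_1,\dots,x_k$ have been generated. Let $p\in D_k$, $e\in N_{D_k}(p)$ and $\gamma\ge0$ satisfy*
$$\langle e,p-x^*\rangle\le0,\qquad\langle e,p-x_j\rangle\le\gamma s_j\quad(1\le j\le k).$$
*Then $\|e\|\le4\gamma\sqrt k$.*

*Proof* Since $x_j\in D_{j-1}\cap\operatorname{int}B[x_j,s_j]$, repeated use of (2.1) gives
$$e=\sum_{j=0}^k\alpha_ju_j,\qquad u_j=\frac{p-x_j}{s_j},\qquad \alpha_ju_j\in N_{B[x_j,s_j]}(p).$$
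Here $\alpha_j\ge0$, and $\|u_j\|=1$ whenever $\alpha_j>0$. Put $t_j=\sum_{i\ge j}\alpha_iu_i$, with $t_{k+1}=0$.

For $i<j$ we have $x_j\in B[x_i,s_i]$, so $\langle\alpha_iu_i,p-x_j\rangle\ge0$. Hence $\langle t_j,u_j\rangle\le\gamma$ for $j\ge1$, and
$$\|t_j\|^2-\|t_{j+1}\|^2=2\alpha_j\langle t_j,u_j\rangle-\alpha_j^2\le2\alpha_j\gamma-\alpha_j^2\le\gamma^2.$$
Summation gives $\|t_1\|\le\gamma\sqrt k$.

If $\alpha_0>0$, then $\langle u_0,p-x^*\rangle\ge2R-R=R$. Since $\|p-x^*\|\le3R$, the first hypothesis yields $\alpha_0R\le3R\|t_1\|$. Thus $\|e\|\le4\|t_1\|$. ∎

**Lemma 3.2** *If $x_1,\dots,x_k$ have been generated, with $k\le K$, then $C\cap\operatorname{int}D_k\ne\emptyset$.*

*Proof* Each new ball is centered in the preceding set, so $\operatorname{int}D_k\ne\emptyset$ by induction. Suppose that the claim fails. Then there is a unit vector $w$ with $\langle w,y\rangle\le\langle w,z\rangle$ for all $y\in C$ and $z\in D_k$.

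Let $p$ minimize $\langle w,\cdot\rangle$ on the weakly compact set $D_k$. Then $e=-w\in N_{D_k}(p)$ and $\langle e,p-x^*\rangle\le0$. By (3.2),
$$\langle e,p-x_j\rangle\le\langle w,x_j-P_Cx_j\rangle\le2\eta s_j.$$
Lemma 3.1 gives $1\le8\eta\sqrt K\le0.08$, a contradiction. ∎

Thus every set used in Step 1 meets $C$.

**Lemma 3.3** *Suppose that (C1)–(C3) hold. Then the output of Algorithm 3.1 satisfies $r(\hat x)\le\varepsilon$.*

*Proof* Take $p\in\mathrm{VI}(C\cap D_K,M)$. By Lemma 3.2 and (2.1),
$$Mp+w+e=0\quad\text{for some } w\in N_C(p),\ e\in N_{D_K}(p).$$
Pseudomonotonicity gives $\langle Mp,x^*-p\rangle\le0$, and so $\langle e,p-x^*\rangle\le0$. Since $p\in C\cap D_{j-1}$, (3.2) gives
$$\langle e,p-x_j\rangle=\langle Mp,x_j-p\rangle+\langle w,x_j-p\rangle\le2\eta s_j(G+\|w\|)\le2\eta s_j(2G+\|e\|).$$
By Lemma 3.1,
$$\|e\|\le8\eta\sqrt K(2G+\|e\|)\le0.16\,\varepsilon+0.08\,\|e\|.$$
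Hence $\|e\|\le\varepsilon/5$.

Next, $\|x_K-p\|\le s_K\le\delta/4$ and $p=P_C(p+\lambda w)$. Nonexpansiveness of $P_C$ gives
$$\|\hat x-p\|\le\|x_K-p\|+\lambda\|Mx_K-Mp\|+\lambda\|e\|\le3\delta/4.$$
Thus $\|\hat x-x_K\|\le\delta$, and in particular $\hat x\in X$. The vector
$$\lambda^{-1}(x_K-\hat x)+M\hat x-Mx_K$$
belongs to $M\hat x+N_C(\hat x)$ and has norm at most $4\varepsilon/5+\varepsilon/5$. ∎

### 3.2 The first type of coarse solver

The first solver replaces $C$ by a supporting half-space, as in [2], but keeps each half-space for many steps. Its outer loop follows Gilbert's minimum distance algorithm [15]. Its inner loop uses normalized steps, as in quasiconvex minimization [16].

Given $(D,s)$, put
$$\beta=\min\{\delta(\eta G/8),\ \eta s/4\},\qquad h=\frac{\beta\eta^2}{128},\qquad T=\Big\lfloor\frac{4s^2}{h\beta}\Big\rfloor+1.$$
Then $Th\beta>4s^2$ and $Th^2\le\eta^2s^2/16$.

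---
**Algorithm 3.2**

**Subroutine $\mathrm{Inner}(Q)$.** Choose $c\in Q$. Starting from $u_0=c$, iterate
$$u_{j+1}=P_Q\big(u_j-hMu_j/\|Mu_j\|\big).$$
If $Mu_j=0$, return $u_j$. As soon as $\|u_j-c\|>\eta s/2$ for some $j\le T$, replace $c$ by $(c+u_j)/2$ and restart. If neither event occurs up to $j=T$, return $c$.

**Initialization:** $y_0=\mathrm{Inner}(D)$.

**Iterative Steps:** For $i=0,1,\dots$:

**Step 1.** Compute $w_i=P_Cy_i$ and $\rho_i=\|y_i-w_i\|$. If $\rho_i\le\eta s$, return $y_i$.

**Step 2.** Compute $z_i=\mathrm{Inner}(D\cap H_i)$, where $H_i=\{x:\langle y_i-w_i,x-w_i\rangle\le0\}$.

**Step 3.** Put $y_{i+1}=y_i+\dfrac{\rho_i^2}{4s^2}(z_i-y_i)$.

---

**Lemma 3.4** *Let $Q\subset D$ be nonempty, closed and convex. After $O(\eta^{-4}s^2/\beta^2)$ steps, $\mathrm{Inner}(Q)$ returns $z\in Q$ with $\langle My,z-y\rangle\le\eta Gs$ for all $y\in Q$.*

*Proof* Take $p\in\mathrm{VI}(Q,M)$. By Lemma 2.1, each step increases $\|u_j-p\|^2$ by at most $h^2$. At a restart,
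$$\Big\|\frac{c+u_j}2-p\Big\|^2\le\|c-p\|^2+\frac{Th^2}2-\frac{\eta^2s^2}{16}\le\|c-p\|^2-\frac{\eta^2s^2}{32}.$$
There are therefore at most $128/\eta^2$ restarts, which gives the step count.

If a zero of $M$ is returned, the conclusion follows from pseudomonotonicity. Suppose that $c$ is returned and that $\langle My,c-y\rangle>\eta Gs$ for some $y\in Q$. Then $\langle My,u_j-y\rangle>\eta Gs/2$ throughout the last run.

Put $d_j=Mu_j/\|Mu_j\|$ and $y'=y+\beta d_j\in X$. We have
$$\langle My',u_j-y'\rangle\ge\langle My,u_j-y\rangle-\frac{\eta G}8\,2s-\beta G>0.$$
Pseudomonotonicity yields $\langle d_j,u_j-y\rangle\ge\beta$. Consequently,
$$\|u_{j+1}-y\|^2\le\|u_j-y\|^2-2h\beta+h^2\le\|u_j-y\|^2-h\beta.$$
Summing over $j<T$ contradicts $Th\beta>4s^2$. ∎

**Theorem 3.1** *Suppose that (C1)–(C3) hold, and use the parameters (3.1). Algorithm 3.1, with Algorithm 3.2 in Step 1, returns $\hat x\in C$ with $r(\hat x)\le\varepsilon$ after*
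$$O\big((G/\varepsilon)^2K^2\big)$$
*projections onto $C$. It also uses*
$$O\big(\eta^{-6}R^2/\delta(\eta G/8)^2+K\eta^{-8}\big)$$
*evaluations of $M$ and projections onto known intersections of at most $K$ balls and one half-space.*

*Proof* Since $H_i\supset C$, Lemma 3.4 shows that $y_0$ and all $z_i$ satisfy the second inequality in (3.2). Since $D$ meets $C$, we have $\rho_i\le2s$. Step 3 is therefore a convex combination and preserves that inequality. Thus the returned point is a coarse solution.

From $z_i\in H_i$ we get $\langle y_i-w_i,z_i-y_i\rangle\le-\rho_i^2$. Hence
$$\rho_{i+1}^2\le\|y_{i+1}-w_i\|^2\le\rho_i^2-\frac{\rho_i^4}{4s^2},$$
which implies $\rho_i^2\le4s^2/(i+1)$.

Each coarse solution thus takes at most $\lceil4/\eta^2\rceil$ projections onto $C$, and as many calls of $\mathrm{Inner}$. Sum over $s=s_0,\dots,s_{K-1}$ and apply Lemma 3.3. ∎

### 3.3 The second type of coarse solver

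We now lower the cost of a coarse solution from $O(\eta^{-2})$ to $\eta^{-1-o(1)}$ projections, under one more condition.

* **(C4)** For every nonempty intersection $Q\subset X$ of finitely many closed balls and every $c\in\mathcal H$, the point $P_{\mathrm{VI}(Q,M)}(c)$ is available exactly.

These auxiliary problems do not involve $C$. Condition (C4) is therefore automatic in the oracle model where $M$ is known and only calls of $P_C$ are counted. Linear algebra and finite-dimensional centroid computations are not counted either.

Fix a pair $(D,s)$ from Algorithm 3.1. After translating and dilating the variable, we may assume that $D\subset B[0,1]$ and $s=1$.

For a differentiable strongly convex $F:\mathcal H\to\mathbb R$, define
$$Q_F=\{x\in D:F(x)\le\max(0,\min\nolimits_DF)\},\qquad p_F=\operatorname*{argmin}_{\mathrm{VI}(Q_F,M)}F.$$
If $F(x)=2\|x-c\|^2+\text{const}$, then $Q_F$ is the intersection of $D$ with a ball, and (C4) provides $p_F$.

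**Lemma 3.5** *To each such $F$ one can assign a convex set $E_F\subset D$, on which $p_F$ is the minimizer of $F$, with the following property. For any $F$ and $F'$, at least one of these statements holds:*

*(a) $p_F\in E_{F'}$ and $F(p_F)\le F'(p_{F'})$;*

*(b) $p_{F'}\in E_F$ and $F'(p_{F'})\le F(p_F)$.*

*If $F\le F'$, then (a) holds.*

*Proof* Write $p=p_F$, $p'=p_{F'}$ and $S=\mathrm{VI}(D,M)$. There are three types of function.

*Type 1: $\min_DF\ge0$.* Then $p$ minimizes $F$ on $D$. Take $E_F=D$.

*Type 2: $\min_DF<0$ and $p\in S$.* Then $F(p)\le0$. Points of $S\cap Q_F$ belong to $\mathrm{VI}(Q_F,M)$, and $F>0$ on $S\setminus Q_F$. Take $E_F=S$.

*Type 3: $\min_DF<0$ and $p\notin S$.* Take $E_F=\{y\in D:\langle Mp,y-p\rangle\le0\}$. There is $y'\in D$ with $\langle Mp,y'-p\rangle<0$. If some $y\in E_F$ had $F(y)<0$, moving slightly from $y$ towards $y'$ would contradict $p\in\mathrm{VI}(Q_F,M)$. Thus $F\ge0$ on $E_F$, and $F(p)=0$.

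In every case $S\subset E_F$, by Lemma 2.1.

If $F(p)<F'(p')$, then $F(p)<0$ or $F'(p')>0$. So $F$ has type 2 or $F'$ has type 1, and (a) holds. The reverse inequality gives (b).

Suppose that $F(p)=F'(p')$. If either function has type 1 or 2, one of the two memberships is immediate. If both have type 3, one of them follows from pseudomonotonicity.

Finally, if $F\le F'$ and (b) holds, then $F(p')\le F'(p')\le F(p)$ with $p'\in E_F$. Strong convexity forces $p'=p$, so (a) holds too. ∎

Set
$$n=\lceil\log_2(8/\eta)\rceil,\qquad q=\lceil\sqrt{n\log_2n}\,\rceil,\qquad I=\lceil n/q\rceil,\qquad\mu_i=4\cdot2^{q(i-I)}.$$
Then $\mu_0\le\eta/2$ and $\mu_I=4$.

A *model* is a function
$$\ell(x,v)=\langle x,v\rangle-\sigma_C(v)+a(x)-b(v),$$
where $a,b$ are known continuous quadratics with Hessians $A_1,A_2\succeq\mu_0\mathrm{Id}$. The function $F=\max_v\ell(\cdot,v)$ is differentiable and strongly convex. The *solution* of the model is $z(\ell)=(p,v)$, where $p=p_F$ and $v$ maximizes $\ell(p,\cdot)$.

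**Lemma 3.6** *Let $\Theta_1,\Theta_2\succeq0$ and $c,d\in\mathcal H$, and put*
$$\ell'(x,v)=\ell(x,v)+\tfrac12\|x-c\|_{\Theta_1}^2-\tfrac12\|v-d\|_{\Theta_2}^2.$$
*Write $z(\ell)=(p,v)$, $z(\ell')=(p',v')$ and*
$$\Xi=\tfrac12\big(\|p'-c\|_{\Theta_1}^2+\|v'-d\|_{\Theta_2}^2+\|p-p'\|_{A_1}^2+\|v-v'\|_{A_2}^2\big).$$
*Then*
$$\langle p'-c,p-c\rangle_{\Theta_1}\ge\Xi\qquad\text{or}\qquad\langle v'-d,v-d\rangle_{\Theta_2}\ge\Xi. \tag{3.3}$$
*The first inequality holds if $\Theta_2=0$, and the second holds if $\Theta_1=0$.*

*Proof* Since $\nabla F(p)=\nabla_x\ell(p,v)$, the point $p$ also minimizes $\ell(\cdot,v)$ on $E_F$. The same applies to $\ell'$ and its function $F'$. In case (a) of Lemma 3.5,
$$\ell'(p,v')-\tfrac12\|p-p'\|^2_{A_1+\Theta_1}\ge\ell'(p',v')\ge\ell(p,v)\ge\ell(p,v')+\tfrac12\|v-v'\|_{A_2}^2.$$
Subtracting $\ell(p,v')$ and expanding gives the first inequality. In case (b),
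$$\ell(p',v)-\tfrac12\|p-p'\|^2_{A_1}\ge\ell(p,v)\ge\ell'(p',v')\ge\ell'(p',v)+\tfrac12\|v-v'\|^2_{A_2+\Theta_2},$$
which gives the second. Finally, $\Theta_2=0$ implies $F\le F'$, and $\Theta_1=0$ implies $F'\le F$. ∎

A model has *level $i$* if $A_1=A_2=A$ and there is a known finite-dimensional subspace $W$ such that
$$A=\mu_i\mathrm{Id}\ \text{ on }W^\perp,\qquad A\preceq\tfrac12\mu_i\mathrm{Id}\ \text{ on }W.$$
Models of level $I$ are well conditioned outside $W$. We solve them by the center-of-gravity method inside $W$, combined with ball approximations of the constraint in the spirit of [17].

**Lemma 3.7** *Let $\ell$ have level $I$, with $\dim W=m$ and $\|z(\ell)\|\le\Gamma$ for a known $\Gamma\ge1$. For $0<\tau\le1$, a point within $\tau$ of $z(\ell)$ can be computed with*
$$O\big((m+1)^2\log^3(\Gamma/(\mu_0\tau))\big)$$
*calls of $P_C$ and of (C4).*

*Proof* *Step 1: models with $A_1=A_2=4\,\mathrm{Id}$.* By (2.2), the maximizer of $\ell(x,\cdot)$ is
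$$v(x)=\tfrac14(y-P_Cy),\qquad y=x-\nabla b(0).$$
It is $\frac14$-Lipschitz, and $\sigma_C(v(x))=\langle v(x),P_Cy\rangle$. Given $u_k\in D$, one projection therefore determines the quadratic $F_k=\ell(\cdot,v(u_k))$. It satisfies
$$0\le F-F_k\le\tfrac18\|\cdot-u_k\|^2.$$
Put $u_{k+1}=p_{F_k}$ and $p=p_F$. Lemma 3.5 gives $u_{k+1}\in E_F$ and $F_k(u_{k+1})\le F(p)$. Hence
$$2\|u_{k+1}-p\|^2\le F(u_{k+1})-F(p)\le\tfrac18\|u_{k+1}-u_k\|^2.$$
The triangle inequality yields $\|u_{k+1}-p\|\le\frac13\|u_k-p\|$. So $(u_k,v(u_k))$ has accuracy $\tau$ after $O(\log(2/\tau))$ steps.

*Step 2: raising one Hessian to $4\,\mathrm{Id}$.* Let $\Theta=4\,\mathrm{Id}-A$. It vanishes on $W^\perp$ and lies between $2\,\mathrm{Id}$ and $4\,\mathrm{Id}$ on $W$. Write $z=z(\ell)=(p,v)$ and $\xi=P_Wp$, so that $\|\xi\|_\Theta\le2\Gamma$.

For $w\in W$ with $\|w\|_\Theta\le3\Gamma$, let $z'=(p',v')$ solve the model $\ell+\frac12\|x-w\|_\Theta^2$, and put $g=P_Wp'-w$. Lemma 3.6 gives
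$$\langle g,\xi-w\rangle_\Theta\ge\tfrac12\|g\|_\Theta^2+\tfrac{\mu_0}2\|z-z'\|^2. \tag{3.4}$$
In particular, $\|z'\|\le\Gamma+5\Gamma/\sqrt{\mu_0}$.

Set $\alpha=\mu_0\tau^2/(80\Gamma)$ and $\tau_1=\alpha^2/(160\Gamma)$. Start with the body $\{u\in W:\|u\|_\Theta\le3\Gamma\}$. At the centroid $w$ of the current body, compute $z'$ to accuracy $\tau_1$. This gives $\tilde g\in W$ with $\|\tilde g-g\|_\Theta\le2\tau_1\le\alpha/2$.

If $\|\tilde g\|_\Theta\le\alpha$, then (3.4) yields $\mu_0\|z-z'\|^2/2\le10\alpha\Gamma$, that is, $\|z-z'\|\le\tau/2$. The computed point is then within $\tau$ of $z$, and we stop. Otherwise,
$$\langle\tilde g,\xi-w\rangle_\Theta\ge\tfrac18\|\tilde g\|_\Theta^2-10\Gamma\tau_1\ge\tfrac{\alpha}{16}\|\tilde g\|_\Theta.$$
In this case, intersect the body with $\{u:\langle\tilde g,u-w\rangle_\Theta\ge0\}$. The $\Theta$-ball of radius $\alpha/16$ around $\xi$ is retained. By Lemma 2.2, we stop within $O((m+1)\log(\Gamma/\alpha))$ rounds.

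*Step 3.* To solve each model arising in Step 2, apply the same argument to the dual variable. That is, subtract $\frac12\|v-w\|_\Theta^2$ and use the second inequality in (3.3). The resulting models have both Hessians equal to $4\,\mathrm{Id}$, so Step 1 applies. All norm bounds and inverse accuracies are bounded by fixed powers of $\Gamma/(\mu_0\tau)$. Multiplying the three counts proves the lemma. ∎

Lower levels are handled recursively. In each round, the directions found in earlier rounds are exempt from the proximal term.

---
**Algorithm 3.3** $\mathrm{Halve}(\ell,z_0,\rho)$

**Input:** A model $\ell$ of level $i$ with data $(A,W)$, a point $z_0=(c,d)$, and $\rho>0$ such that $\|P_{W^\perp}(z(\ell)-z_0)\|\le\rho$.

If $i=I$, apply Lemma 3.7 with $\tau=\min\{1,\rho/2\}$ and return the result.

**Initialization:** Otherwise put $J=2^{q+5}$, $\kappa=\mu_{i+1}-\mu_i$ and $W_1=W$.

**Iterative Steps:** For $j=1,\dots,J$:

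**Step 1.** With $P_j=P_{W_j^\perp}$, form
$$\ell_j(x,v)=\ell(x,v)+\tfrac\kappa2\|P_j(x-c)\|^2-\tfrac\kappa2\|P_j(v-d)\|^2.$$

**Step 2.** Apply $\mathrm{Halve}$ to $\ell_j$ a total of $q+7$ times, starting from $z_0$ with radius $2\rho$. Each later call starts from the previous output with half the previous radius. Call the last output $\tilde z_j$.

**Step 3.** Let $W_{j+1}$ be spanned by $W_j$ and the two components of $\tilde z_j-z_0$.

**Output:** $J^{-1}\sum_{j=1}^J\tilde z_j$.

---

The norm bound $\Gamma$ needed at level $I$ is supplied in the proof of Theorem 3.2.

**Lemma 3.8** *The output $z_+$ of Algorithm 3.3 satisfies $\|z_+-z(\ell)\|_A\le\sqrt{\mu_i}\,\rho/2$. In particular, $(\ell,z_+,\rho/2)$ is again an admissible input.*

*Proof* The second assertion follows from the first, because $A\succeq\mu_iP_{W^\perp}$. For the first we use downward induction on $i$. The case $i=I$ follows from $A\preceq4\,\mathrm{Id}$.

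Let $i<I$. The model $\ell_j$ has level $i+1$, with data $(A+\kappa P_j,W_j)$. Write
$$z=z(\ell)=(p,v),\qquad z_j=z(\ell_j),\qquad w_j=P_j(z_j-z_0)=(g_j,h_j).$$
Lemma 3.6 gives
$$\|z_j-z\|_A^2+\kappa\|w_j\|^2\le2\kappa\max\{\langle g_j,p-c\rangle,\langle h_j,v-d\rangle\}. \tag{3.5}$$
Since $g_j,h_j\in W^\perp$, the maximum is at most $\rho\|w_j\|$. Therefore
$$\|w_j\|\le2\rho,\qquad\|z_j-z\|_A^2\le\kappa\rho^2. \tag{3.6}$$
The calls in Step 2 are thus admissible. By induction,
$$\|\tilde z_j-z_j\|_{A+\kappa P_j}\le\sqrt{\mu_{i+1}}\,\frac\rho{2J}.$$
It follows that
$$\|P_j(\tilde z_j-z_j)\|\le\frac\rho{2J},\qquad\|\tilde z_j-z_j\|_A\le\frac{\sqrt{\mu_i}\,\rho}4. \tag{3.7}$$

The operators $\Pi_j=P_j-P_{j+1}$ are projections onto mutually orthogonal subspaces of $W^\perp$. Step 3 gives $P_{j+1}(\tilde z_j-z_0)=0$, so $\|P_{j+1}w_j\|\le\rho/(2J)$ by (3.7).

Now decompose $w_j=\Pi_jw_j+P_{j+1}w_j$. *Both* inner products in (3.5) are at most
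$$\|w_j\|\,\|\Pi_j(z-z_0)\|+\frac{\rho^2}{2J}.$$
Whichever of them is larger, we obtain
$$\|z_j-z\|_A^2\le\kappa\|\Pi_j(z-z_0)\|^2+\frac{\kappa\rho^2}J.$$
Bessel's inequality gives $\sum_j\|z_j-z\|_A^2\le2\kappa\rho^2$. Since $\kappa\le2^q\mu_i$,
$$\Big\|\frac1J\sum_jz_j-z\Big\|_A^2\le\frac{2\kappa\rho^2}J\le\frac{\mu_i\rho^2}{16}.$$
Combining this with the second estimate in (3.7) completes the proof. ∎

**Theorem 3.2** *Suppose that (C1)–(C4) hold, and use the parameters (3.1). Step 1 of Algorithm 3.1 can be implemented deterministically so that a point $\hat x\in C$ with $r(\hat x)\le\varepsilon$ is found with at most*
$$\frac K\eta\exp\Big(c_0\sqrt{\ln(1/\eta)\,\ln\ln(1/\eta)}\Big)=K\Big(\frac{G\sqrt K}\varepsilon\Big)^{1+o(1)}$$
*projections onto $C$, and at most that many calls of (C4). Here $c_0$ is an absolute constant, and $o(1)\to0$ as $\eta\to0$.*

*Proof* Consider the model of level $0$ with
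$$a(x)=\tfrac{\mu_0}2(\|x\|^2-1),\qquad b(v)=\tfrac{\mu_0}2\|v\|^2,\qquad W=\{0\}.$$
By (2.2),
$$F(x)=\frac{\operatorname{dist}(x,C)^2}{2\mu_0}+\frac{\mu_0}2(\|x\|^2-1).$$
Hence $C\cap D\subset Q_F=D\cap\{F\le0\}$. The solution $(p,v)$ satisfies $\operatorname{dist}(p,C)\le\mu_0\le\eta/2$ and $\|v\|\le1$. By Lemma 2.1, $\langle My,p-y\rangle\le0$ for all $y\in C\cap D$.

Apply $\mathrm{Halve}$ successively $n$ times, starting from $z_0=0$ and $\rho=2$. Let $x$ be the projection onto $D$ of the first component of the result. Lemma 3.8 gives $\|x-p\|\le\eta/2$, so $x$ is a coarse solution.

It remains to count the calls. Since $qI\le n+q\le2n$, every radius that occurs lies between $2^{-O(n)}$ and $2^{I+1}$. By (3.6) and $A\succeq\mu_0\mathrm{Id}$, passing to the next level moves the solution by at most $2^{I+1}2^{qI/2}$. We may therefore use
$$\Gamma=2+I\,2^{I+1+qI/2}=2^{O(n)}$$
in Lemma 3.7. Each level adds at most $2J$ dimensions, so $m\le2^{q+6}I$.

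A call of level $I$ thus costs $O(4^qI^2n^3)$ projections. The whole coarse solution costs at most
$$n\,\big(2^{q+5}(q+7)\big)^I\cdot O(4^qI^2n^3).$$
The binary logarithm of this number is at most
$$n+O(q+I\log n)=n+O(\sqrt{n\log n}).$$
Multiply the count by $K$ and apply Lemma 3.3. ∎

**Remark 3.1** We record some consequences and limitations.

* Suppose that $\|Mx-My\|\le L\|x-y\|^\nu$ on $X$, with $G,L,R,\nu$ fixed. Then $K=O(\log(1/\varepsilon))$. Theorem 3.1 gives $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ projections and polynomially many evaluations. This improves the projection count $O(\varepsilon^{-2/\nu})$ of [6] for every $\nu<1$. Under (C4), Theorem 3.2 gives $\varepsilon^{-1-o(1)}$ for every $\nu\le1$.
* For a modulus of continuity of order $1/\log(1/t)$, the quantity $(R/\delta)^2$ is exponential in $1/\varepsilon$. Our two projection counts are $O(\varepsilon^{-4})$ and $\varepsilon^{-5/2-o(1)}$.
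* As in [3], pseudomonotonicity is required outside $C$ as well. The assumption in [6] is weaker.
* The savings concern projections onto $C$ only. Theorem 3.1 pays for them with additional evaluations, and Theorem 3.2 gives no bound on the work inside (C4).

## 4 Theoretical examples and lower bounds

We now allow any deterministic method that knows $M$ completely but learns about $C$ only through $P_C$. Both methods of Section 3 are of this kind. We use the resisting oracle technique of Nemirovsky and Yudin [18], with a chain split between two oracles as in Woodworth and Srebro [19].

**Theorem 4.1** *Let $\mathcal H=\ell_2\times\ell_2$, $x_0=0$ and $G,R>0$. In each case below there is a monotone mapping $M$, bounded by $G$ on $X$, with the stated regularity. If a deterministic method finds $\hat x\in C$ with $r(\hat x)\le\varepsilon$ within $N$ projections for every $C$ satisfying (C1), then $N$ obeys the stated bound.*

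*(i) Given $L>0$ and $0<\nu\le1$, the mapping is $\nu$-Hölder on $X$ with constant $L$, and*
$$N+3\ge\frac{\min\{LR^\nu,G\}}{6\varepsilon}.$$

*(ii) Given $0<\varepsilon\le G/4$ and $0<\delta\le R(\varepsilon/G)^5$, the mapping satisfies (C3) with $\delta(\varepsilon/5)=\delta$, and*
$$N+2\ge\frac G{12\varepsilon}\ln\frac R\delta.$$

*Proof* Let $m\ge N+1$, and let $u_0,\dots,u_m$ be orthonormal in $\ell_2$. For $x=(a,b)$ write $a_j=\langle a,u_j\rangle$ and $b_j=\langle b,u_j\rangle$. For parameters $\rho>0$ and $0<\zeta\le1$, define
$$C=\{(a,b):a_0=\rho,\ \ a_{j+1}=\zeta b_j\ \ (0\le j<m)\}.$$
The normals $(u_0,0)$ and $(u_{j+1},-\zeta u_j)$ of these equations are mutually orthogonal.

We may assume that exactly $N$ queries are made, and we regard the output as query $N+1$. Fix $u_0$. After query $t$, choose $u_t$ orthogonal to the earlier vectors and to both components of all queries so far. Choose any remaining vectors in the same way.

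Query $t$ then satisfies every equation $a_{j+1}=\zeta b_j$ with $j\ge t$. Its projection depends only on $u_0,\dots,u_t$, so all answers are consistent with the final set $C$. The output satisfies
$$b_m=0. \tag{4.1}$$

*(i) A rotation.* Take $m\in\{N+1,N+2\}$ odd, $\zeta=1$ and $\rho=R/\sqrt{m+1}$. Let
$$M(a,b)=\lambda(b,-a),\qquad\lambda=\frac{\min\{LR^\nu,G\}}{6R}.$$
This mapping is monotone and has the required bounds on $X$.

The direction space of $C$ is spanned by the vectors $e_j=(u_{j+1},u_j)$ for $j<m$, by $(0,u_m)$, and by pairs of vectors orthogonal to all $u_j$. We have
$$\langle Mx,e_j\rangle=\lambda(b_{j+1}-a_j),\qquad\langle Mx,(0,u_m)\rangle=-\lambda a_m.$$
Hence $x^*=\rho\big(\sum_{j\text{ even}}u_j,\sum_{j\text{ odd}}u_j\big)$ solves (VIP), and $\|x^*\|=R$.

The direction $e=\sum_{j\text{ even}}e_j$ has norm $\sqrt{m+1}$. For $\hat x\in C$, telescoping and (4.1) give
$$\langle M\hat x,e\rangle=\lambda(b_m-a_0)=-\lambda\rho.$$
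Therefore $\varepsilon\ge r(\hat x)\ge\lambda R/(m+1)\ge\lambda R/(N+3)$.

*(ii) A smoothed distance function.* Put
$$\theta=\frac{2\varepsilon}G\le\frac12,\qquad\zeta^2=\frac{1-\theta}{1+\theta},\qquad\rho=R\sqrt{1-\zeta^2},\qquad m=N+1.$$
With $V=\{(a,b):b=\zeta a\}$, define
$$Mx=G\,P_{B[0,1]}\Big(\frac\theta{10\delta}P_{V^\perp}x\Big).$$
This mapping is monotone, bounded by $G$, and $\varepsilon/(5\delta)$-Lipschitz. The point with $a=\rho\sum_j\zeta^{2j}u_j$ and $b=\zeta a$ lies in $C\cap V$ and has norm at most $R$. So (C1) holds.

Let $S$ send $u_{j+1}$ to $u_j$, and let it vanish on $u_0$ and on the orthogonal complement of all the $u_j$. Every normal of $C$ has the form $(w,-\zeta Sw)$, and $Mx=(-\zeta y,y)$ for some $y$. Their sum $(f,g)$ satisfies $g+\zeta Sf=y-\zeta^2Sy$. Since $\|S\|\le1$,
$$(1-\zeta^2)\|y\|\le\sqrt{1+\zeta^2}\,\|(f,g)\|.$$
Consequently, for $x\in C$,
$$r(x)\ge\theta\|Mx\|=2\varepsilon\min\Big\{1,\frac{\theta\operatorname{dist}(x,V)}{10\delta}\Big\}.$$
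Thus $r(\hat x)\le\varepsilon$ forces $\operatorname{dist}(\hat x,V)\le5\delta/\theta$.

For $\hat x=(a,b)$, put $t_j=b_j-\zeta a_j$. The equations of $C$ and (4.1) give
$$0=b_m=\zeta^{2m+1}\rho+\sum_{j=0}^m\zeta^{2(m-j)}t_j.$$
By the Cauchy–Schwarz inequality and $\zeta^2\ge e^{-3\theta}$,
$$\operatorname{dist}(\hat x,V)=\frac{\|b-\zeta a\|}{\sqrt{1+\zeta^2}}\ge R(1-\zeta^2)\zeta^{2m+1}\ge R\theta e^{-3\theta(m+1)}.$$
Comparing the two estimates yields
$$N+2\ge\frac G{6\varepsilon}\ln\frac{4\varepsilon^2R}{5G^2\delta}\ge\frac G{12\varepsilon}\ln\frac R\delta.$$
The last step uses $R/\delta\ge(G/\varepsilon)^5$ and $G/\varepsilon\ge4$. ∎

## 5 Conclusions

Under (C1)–(C3), the number of projections onto the feasible set needed to reach a given residual is polylogarithmic in the scale of continuity of the operator. When only these projections are counted, the dimension-free deterministic complexity is $\varepsilon^{-1+o(1)}$ in every Hölder class. The exponent is thus the same for non-Lipschitz pseudomonotone operators as for linear monotone ones.

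The results are theoretical. The constants are large, and no numerical advantage is claimed. Three questions remain:

* Can the subpolynomial factor in Theorem 3.2 be removed?
* Where between $1$ and $3/2$ is the correct power of $\log(R/\delta)$?
* Can the count of Theorem 3.2 be attained with polynomially many evaluations in place of (C4)?
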